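\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Multivariate quantile regression with many outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies the sequential multivariate quantile regression (MQR) estimator of Galvao and Montes-Rojas when the number of outcomes $m$ may grow with the sample size $n$. Their limit theorem keeps $m$ fixed and smooths the conditioning indicators. We work with the unsmoothed estimator and allow misspecification. Under regularity conditions, all $m$ equations are estimated uniformly consistently, and every contrast involving $s$ of them is asymptotically normal, provided that $m(s+\log 2m)=o(n)$. Both terms in this condition are necessary, and the uniform rate of convergence is minimax optimal. The proof rests on an exact identity: suitably weighted, the estimated conditioning indicators have the product moments of independent variables, whatever the number of stages. The regularity conditions are verified for Gaussian, common-component and tail-dependent errors.
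\end{abstract}

\section{Introduction}

Quantile regression (QR) can be carried over to a vector of outcomes in several ways. Directional quantiles work with projections \citep{HPS10}, and vector QR works with optimal transport maps \citep{CCG16}. The multivariate quantile regression (MQR) of \citet{GM25} works with the joint conditional distribution function. It looks for thresholds below which all $m$ outcomes fall with a prescribed probability $\tau$.

The MQR estimator is sequential. One factors $\tau=\tau_1\cdots\tau_m$, runs a QR of the first outcome at level $\tau_1$, keeps the observations on or below the fit, runs a QR of the second outcome on those observations, and so on. Each regression therefore depends on all earlier ones through indicator functions. Theorem 1 of \citet{GM25} states consistency and asymptotic normality for fixed $m$, after these indicators have been smoothed. For two outcomes, \citet{DH22} prove asymptotic normality of an unsmoothed estimator of the same type. We know of no result that lets the number of stages grow.

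This paper determines how many outcomes the unsmoothed estimator can handle. For a contrast that involves $s$ equations, the condition is
\begin{equation}\label{eq:growth}
m\,(s+\log 2m)=o(n).
\end{equation}
Inference on one marginal effect is thus valid when $m\log 2m=o(n)$, even if its equation is preceded by $m-1$ estimated ones. Inference on arbitrary contrasts is valid when $m=o(\sqrt n)$. We give the covariance matrix explicitly, derive a Bahadur representation that is uniform over the equations, and show that neither term in \eqref{eq:growth} can be weakened.

Large values of $m$ arise when the event of interest is that no bank in a system, or no indicator in a panel of health measures, exceeds its threshold. The difficulty is that each stage has an effective sample size of about $n/m$, while its subsample depends on a number of estimated parameters of order $m$. Once $m$ exceeds $\sqrt n$, the second number is the larger one. We avoid taking a supremum over these parameters by means of a finite-sample identity.

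Section \ref{sec:biv} explains the identity with two outcomes. Section \ref{sec:gen} contains the general results, and Section \ref{sec:comp} relates them to earlier work. Section \ref{sec:ex} verifies the assumptions in three models, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Motivation in the bivariate case}\label{sec:biv}

\subsection{The unconditional case}

Without covariates, the first threshold $\hat q_1$ is an order statistic of the first outcome, say of rank $n_1$. Given $\hat q_1$, the pairs lying strictly below it are a random sample from a truncated distribution. The second stage is then an ordinary quantile problem. This observation underlies the tolerance regions of \citet{Wald43} and \citet{Tukey47}.

We use it in the form of a moment identity. Let $F_1$ be the continuous distribution function of the first outcome, and put $W_i=I(y_{1i}<\hat q_1)/F_1(\hat q_1)$. The variable $F_1(\hat q_1)$ is Beta$(n_1,n+1-n_1)$ and independent of the ranks. Hence, for $p<n_1$,
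\[
E[W_1\cdots W_p]=\frac{(n_1-1)\cdots(n_1-p)}{n\cdots(n-p+1)}\,E[F_1(\hat q_1)^{-p}]=1 .
\]
The $W_i$ are dependent, but these moments are those of independent variables with mean one.

\subsection{The regression case}

With covariates the Beta distribution is no longer available. However, a QR fit does not move when a response is changed without crossing it \citep{KB78}. Suppose that observation $i$ lies strictly below both fitted planes. Lowering its two responses changes neither the first fit, nor the second subsample, nor the second fit.

Given the remaining data, the responses for which observation $i$ lies below both planes therefore form a quadrant on which the estimator is constant. Dividing the indicator of this quadrant by its probability gives a variable with conditional mean one. The argument applies to any number of stages, and it can be repeated for one observation after another.

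\section{The general model}\label{sec:gen}

\subsection{The model}

Let $Y\in\mathbb R^m$ and $X\in\mathcal X\subseteq\mathbb R^k$, and let $(y_i,x_i)$, $i\le n$, be independent copies of $(Y,X)$. Take levels $\tau_j\in(0,1)$, and write $\pi_j=\tau_1\cdots\tau_j$, $\pi_0=1$ and $\tau=\pi_m$. For $v\in\mathbb R^m$ define $F_0=1$ and
\[
F_j(v|x)=P(Y_1\le v_1,\dots,Y_j\le v_j\mid X=x),\qquad G_j=F_{j-1}-F_j,\qquad g_j=F_j-\tau_jF_{j-1}.
\]
Thus $G_j$ is the probability that $Y_j$ is the first outcome to exceed its threshold. We write $\partial_h$ for $\partial/\partial v_h$.

For $b\in\mathbb R^{km}$ with blocks $b_1,\dots,b_m$, let $q(x,b)=(x^\top b_1,\dots,x^\top b_m)$, $d_{0i}=1$ and
\[
d_{ji}(b)=\prod_{h\le j}I(y_{hi}\le x_i^\top b_h),\qquad \psi_{ji}(b)=x_i\{d_{ji}(b)-\tau_jd_{j-1,i}(b)\}.
\]
The MQR coefficient vector $\beta$ is assumed to solve
\begin{equation}\label{eq:mom}
E[\psi_{ji}(\beta)]=0,\qquad j=1,\dots,m,
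\end{equation}
and $q(x)=q(x,\beta)$ is the corresponding point of the quantile graph. The model is \emph{correctly specified} if $F_j(q(x)|x)=\pi_j$ for all $j$ and $x$. We do not assume this unless it is stated.

\subsection{The sequential estimator}

With $\rho_\tau(u)=u\{\tau-I(u\le0)\}$, define successively
\begin{equation}\label{eq:est}
\hat\beta_j\in\arg\min_{b_j\in\mathbb R^k}\ \sum_{i=1}^n d_{j-1,i}(\hat\beta)\,\rho_{\tau_j}(y_{ji}-x_i^\top b_j),\qquad j=1,\dots,m.
\end{equation}
If there are several minimizers, we take the one of least Euclidean norm. These are the MQR coefficients of \citet[Definition 3]{GM25}: their fully interacted regression separates across conditioning cells, and \eqref{eq:est} is the block that enters the quantile graph.

Let $\psi_i$ stack the vectors $\psi_{ji}(\beta)$, and let $J$ be the block lower triangular matrix with blocks
\[
J_{jh}=m\,E[XX^\top\partial_hg_j(q(X)|X)].
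\]
The blocks below the diagonal carry the effect of the generated regressors. Define
\[
L=-\frac mn\,J^{-1}\sum_{i=1}^n\psi_i,\qquad \Sigma=m\,E[\psi_i\psi_i^\top],\qquad V=J^{-1}\Sigma J^{-\top},\qquad\Omega=E[XX^\top].
\]
Then $L$ has covariance $(m/n)V$. Under correct specification, $\Sigma$ is block diagonal with blocks $m\pi_j(1-\tau_j)\Omega$.

\subsection{Asymptotic properties}

We first record that smoothing is unnecessary for fixed $m$. This part uses standard empirical process methods.

\begin{proposition}\label{prop:fixed}
Fix $m$ and the law of $(Y,X)$. Let $E\|X\|^2<\infty$, and let each $F_j(\cdot|x)$ be continuously differentiable, with derivatives bounded uniformly in $x$. Suppose that, on a compact set $\mathcal T\subset(0,1)^m$ of levels, \eqref{eq:mom} has a continuous solution at which every $J_{jj}$ is positive definite. Then $\sup_{\mathcal T}\|\hat\beta-\beta-L\|=o_p(n^{-1/2})$. Moreover, $\sqrt{n/m}\,(\hat\beta-\beta)$ converges weakly in $\ell^\infty(\mathcal T)^{km}$ to a centered Gaussian process with pointwise covariance $V$.
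\end{proposition}

From now on $k$ is fixed, while $m$, the levels and the law of $(Y,X)$ may depend on $n$. Matrices carry the operator norm.

\begin{assumption}\label{as:1}
For a constant $K\ge2$ that does not depend on $n$, and for all $j\le m$ and $x\in\mathcal X$:
\begin{itemize}
\item[(A1)] $\|x\|\le K$, the eigenvalues of $\Omega$ are at least $1/K$, and $Y_j$ has a continuous distribution function given $X=x$.
\item[(A2)] $\tau_j\ge1/K$ and $1-\tau_j\le K/m$. At $v=q(x)$ we have $F_m\ge1/K$, $G_j\le K/m$ and $\partial_jF_j\ge1/(Km)$.
\item[(A3)] $G_j(\cdot|x)$ is twice continuously differentiable on the cube $\max_h|v_h-q_h(x)|<1/K$. With $|\cdot|_*$ denoting the supremum over $x$ and this cube,
\[
\sum_h|\partial_hG_j|_*+\sum_{h,l}|\partial_h\partial_lG_j|_*\le K/m .
\]
\item[(A4)] $\sum_h\|(J^{-1})_{jh}\|\le K$.
\end{itemize}
\end{assumption}

Condition (A2) says that the joint probability stays away from zero and that the stages remove comparable shares of the sample. The leading case is $\tau_j=\tau^{1/m}$. Condition (A3) asks the derivatives of $G_j$ to be of the same order as $G_j$. The estimator is scale equivariant, so it is enough that the assumption hold after each outcome is rescaled, possibly by a factor depending on $n$.

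By (A1) and (A2), the eigenvalues of $J_{jj}$ are at least $K^{-2}$, so $J$ is invertible. Condition (A4) makes this invertibility uniform in $m$. It follows from the other conditions when $m$ is bounded, and also in the following situation.

\begin{lemma}\label{lem:stab}
Assume (A1)--(A3). Suppose that $m\,\partial_hG_j(q(x)|x)\le K/m+\eta_{jh}$ for all $h<j$ and all $x$, where $\eta_{jh}\ge0$ and $\sum_h\eta_{jh}\le1/(2K^4)$. Then (A4) holds with a larger constant that depends only on $K$.
\end{lemma}

We now state the identity behind the main result. Given $r>0$, let $\tilde\beta$ be defined as in \eqref{eq:est}, but with stage $j$ restricted to the ball $\|b_j-\beta_j\|\le r$. This is only a device for the proofs, where we show that $\tilde\beta=\hat\beta$ with probability tending to one. Put $\mathbf x=(x_1,\dots,x_n)$, $\tilde d_{0i}=W_{0i}=1$ and
\[
\tilde d_{ji}=\prod_{h\le j}I(y_{hi}<x_i^\top\tilde\beta_h),\qquad W_{ji}=\frac{\tilde d_{ji}}{F_j(q(x_i,\tilde\beta)|x_i)} .
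\]

\begin{lemma}\label{lem:id}
Assume (A1), and let $F_m(q(x,b)|x)$ be bounded away from zero when each $b_j$ lies in its ball. Let
\begin{equation}\label{eq:xi}
\xi_i=\sum_{j=1}^m c_{ji}W_{ji}+\phi_i(y_i),
\end{equation}
where the numbers $c_{ji}$ and the bounded functions $\phi_i$ depend only on $\mathbf x$. Then $E[W_{ji}|\mathbf x]=1$ and
\[
E\Big[\prod_{i=1}^n\xi_i\,\Big|\,\mathbf x\Big]=\prod_{i=1}^nE[\xi_i|\mathbf x].
\]
\end{lemma}

The lemma holds for all $n$ and $m$, and it does not restrict the dependence among the outcomes. It leads to our main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:1} hold, and suppose that $\lambda_n:=m\log(2m)/n\to0$.
\begin{itemize}
\item[(i)] $\max_{j}\|\hat\beta_j-\beta_j\|=O_p(\lambda_n^{1/2})$ and $\max_{j}\|\hat\beta_j-\beta_j-L_j\|=O_p(\lambda_n^{3/4})$.
\item[(ii)] Let $a=a_n\in\mathbb R^{km}$ be nonrandom and nonzero, with at most $s=s_n$ nonzero blocks. Then
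\[
\frac{\sqrt{n/m}\;a^\top(\hat\beta-\beta-L)}{\sqrt{a^\top Va}}=O_p\Big(\lambda_n^{1/4}+\sqrt{sm/n}\Big).
\]
If in addition $sm=o(n)$, then
\begin{equation}\label{eq:clt}
\frac{\sqrt{n/m}\;a^\top(\hat\beta-\beta)}{\sqrt{a^\top Va}}\stackrel d\to\mathcal N(0,1).
\end{equation}
\end{itemize}
\end{theorem}

Confidence intervals do not require an estimate of $V$. Split the sample into a fixed number $B\ge2$ of groups of equal size, and compute $a^\top\hat\beta$ in each. By \eqref{eq:clt}, the $t$-statistic of these $B$ values, centered at $a^\top\beta$, converges to Student's law with $B-1$ degrees of freedom, as in \citet{IM10}.

The case $s=m$ describes the probability that the estimated thresholds actually attain.

\begin{corollary}\label{cor:prob}
Let Assumption \ref{as:1} hold in a correctly specified model with $Y-q(X)$ independent of $X$. If $m=o(\sqrt n)$, then for every fixed nonzero $x\in\mathcal X$,
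\[
\frac{\sqrt n\,\{F_m(q(x,\hat\beta)|x)-\tau\}}{\{\tau(1-\tau)\,x^\top\Omega^{-1}x\}^{1/2}}\stackrel d\to\mathcal N(0,1).
\]
\end{corollary}

This variance does not depend on the number of outcomes, their copula, their order or the factorization of $\tau$. Our last theorem shows that \eqref{eq:growth} is sharp, even with independent outcomes and no covariates.

\begin{theorem}\label{thm:sharp}
Let $X\equiv1$ and $\tau_j=1-1/(2m)$. Let $\mathcal P_m$ be the class of laws with independent outcomes that satisfy Assumption \ref{as:1}, where $K$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for all $m\ge4$, all $n$ and every estimator $\check\beta$,
\[
\sup_{P\in\mathcal P_m}P\Big(\max_j|\check\beta_j-\beta_j|\ge c\min\{1,\lambda_n^{1/2}\}\Big)\ge\frac14 .
\]
\item[(ii)] Suppose that $\lambda_n\to0$, $s\le m$ and $sm/n\not\to0$. Then, along some sequence of laws in $\mathcal P_m$, \eqref{eq:clt} fails for $a^\top\beta=\beta_1+\dots+\beta_s$.
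\end{itemize}
\end{theorem}

Thus $\hat\beta$ is uniformly consistent and satisfies \eqref{eq:clt}, for all models covered by Assumption \ref{as:1} and all contrasts in $s$ equations, if and only if \eqref{eq:growth} holds.

\section{Comparison with earlier results}\label{sec:comp}

\citet{GM25} smooth the indicators so as to apply the theory of differentiable generated regressors in \citet{MK06} and \citet{CGS21}. \citet{DH22} need no smoothing in their two-step estimator of Value-at-Risk and CoVaR. They cover nonlinear time series models, which we do not, but they have two stages, fixed levels and correct specification. Proposition \ref{prop:fixed} extends their conclusion in the i.i.d.\ linear setting, by methods that go back to \citet{PP89}. The main contribution here is Theorems \ref{thm:main} and \ref{thm:sharp}.

When $m\to\infty$, each stage is an intermediate-order QR in the sense of \citet{Ch05}. For a single such regression, asymptotic normality is obtained under $n(1-\tau_j)\to\infty$, that is, $m=o(n)$. Theorem \ref{thm:main} shows that all the preceding stages together cost only a logarithm in this condition.

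The condition $s=o(n/m)$ resembles the restriction on the number of units in panel QR \citep{GGV20,CW26}. There, too, the Bahadur remainders average out and a smaller bias accumulates. In those panel models, averaging takes place across units with separate data. Here all regressions use nested parts of one sample, and Lemma \ref{lem:id} supplies the averaging.

Lemma \ref{lem:id} is an optional stopping identity. Besides the work of Wald and Tukey, its closest relatives are the stopping-set identities for Poisson processes of \citet{Zu99}, \citet{BR16} and \citet{LM22}. Leave-one-out arguments for the bias of a single QR appear in \citet{FGW20}. Deriving exponential bounds from product moments is classical \citep{Az67}.

\section{Examples}\label{sec:ex}

Fix $K_0>1$ and consider the location-scale model
\[
Y_j=X^\top\gamma_j+(X^\top\sigma_j)\varepsilon_j,\qquad 1/K_0\le X^\top\sigma_j\le K_0,
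\]
where $X$ is as in (A1) and $\varepsilon$ is independent of $X$. Let the levels satisfy $1/K_0\le m(1-\tau_j)\le K_0$.

\begin{proposition}\label{prop:ex}
In each of the following cases, Assumption \ref{as:1} holds for all large $m$, with $K$ independent of $m$.
\begin{itemize}
\item[(a)] \emph{Common components.} $\varepsilon_j=\zeta_j+\nu_j$, where the $\nu_j$ are i.i.d.\ standard logistic and independent of $\zeta$, and $Ee^{3|\zeta_j|}\le K_0$. The dependence within $\zeta$ is arbitrary.
\item[(b)] \emph{Tail dependence.} $P(\varepsilon\le v)=\exp\{-(\sum_je^{-v_j})^\vartheta\}$ for a fixed $\vartheta\in(0,1)$.
\item[(c)] \emph{Gaussian errors.} $\varepsilon=\sqrt{2\log m}\,Z$, where $Z\sim\mathcal N(0,R)$ and $R$ is a correlation matrix with eigenvalues in $[1/K_0,K_0]$.
\end{itemize}
\end{proposition}

The factor in (c) only fixes the units, and it has no effect on \eqref{eq:clt}.

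\section{Conclusion}\label{sec:con}

The sequential MQR estimator needs no smoothing, and its marginal effects remain asymptotically normal when the number of outcomes is almost proportional to the sample size. The exact requirement for a contrast in $s$ equations is \eqref{eq:growth}.

For growing $m$, our results assume independent observations, a fixed number of bounded covariates and one vector of comparable levels. They do not cover autoregressive models, where a response reappears as a covariate and the argument for Lemma \ref{lem:id} fails. Theorem \ref{thm:sharp}(ii) concerns the estimator \eqref{eq:est}, and it leaves open how far bias correction could extend the range.

\section*{Appendix}

Throughout, $N=n/m$ and $\ell=\log2m$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable, vector or matrix. Under Assumption \ref{as:1}, the positive constants $c$ and $C$ depend only on $K$ and $k$.

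We use twice the fact that, almost surely, no fitted plane for an outcome $j$ passes through more than $k$ observations. Indeed, any $k+1$ covariate vectors satisfy a nontrivial relation $\sum\alpha_ix_i=0$. Lying on one plane would force $\sum\alpha_iy_{ji}=0$, which has conditional probability zero.

\subsection*{Proof of Proposition \ref{prop:fixed}}

Intersections of $m$ half-spaces form a VC class, and $E\|X\|^2<\infty$. Hence the scores $\psi_{ji}(b)$, indexed by $b$ and the levels, form a Donsker class \citep[Sections 2.5, 2.6 and 2.10]{VW96}. They are uniformly $L^2$-continuous in $b$, since
\[
E\|\psi_{ji}(b)-\psi_{ji}(b')\|^2\le C\,E\big[\|X\|^2\min\{1,\|X\|\,\|b-b'\|\}\big].
\]
By dominated convergence, their means have derivatives that are jointly continuous in $b$ and the levels. The derivative at $\beta$ is $J/m$. All statements below are uniform on $\mathcal T$.

Suppose that $\hat\beta_h-\beta_h=O_p(n^{-1/2})$ for $h<j$. For fixed $A$, uniformly over unit vectors $u$,
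\[
n^{-1/2}\sum_iu^\top\psi_{ji}(\hat\beta_1,\dots,\hat\beta_{j-1},\beta_j+Au/\sqrt n)\ge cA-O_p(1)-o_p(1),
\]
where the $O_p(1)$ term does not depend on $A$. The sum of the scores is a subgradient of the convex objective in \eqref{eq:est}. When the right side is positive, every minimizer therefore lies within $A/\sqrt n$ of $\beta_j$. By induction, $\hat\beta-\beta=O_p(n^{-1/2})$.

The optimality condition gives $\|\sum_i\psi_{ji}(\hat\beta)\|\le k\max_i\|x_i\|=o_p(\sqrt n)$. Stochastic equicontinuity and a first-order expansion now yield $\sum_i\psi_i+NJ(\hat\beta-\beta)=o_p(\sqrt n)$. Since $J^{-1}$ is continuous on $\mathcal T$, both claims follow. \qed

\subsection*{Proof of Lemma \ref{lem:stab}}

We have $g_j=(1-\tau_j)F_{j-1}-G_j$. For $h<j$ we also have $\partial_hG_j\ge0$ and $0\le\partial_hF_{j-1}\le\partial_hF_h\le K/m$. Hence $\|J_{jh}\|\le C/m+K^2\eta_{jh}$. Let $\Lambda_j=\sum_h\|(J^{-1})_{jh}\|$. Forward substitution and $\|J_{jj}^{-1}\|\le K^2$ give
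\[
\Lambda_j\le K^2\Big(1+\sum_{h<j}\|J_{jh}\|\Lambda_h\Big)\le K^2+\frac Cm\sum_{h<j}\Lambda_h+\frac12\max_{h<j}\Lambda_h .
\]
By induction, $\Lambda_j\le2K^2(1+2C/m)^{j-1}\le2K^2e^{2C}$. \qed

\subsection*{Proof of Lemma \ref{lem:id}}

Condition on $\mathbf x$. Suppose that $y_{hi}<x_i^\top\tilde\beta_h$ for all $h\le j$, and replace $y_i$ by another vector satisfying the same inequalities. We claim that $\tilde\beta_1,\dots,\tilde\beta_j$ do not change.

If the first $h-1$ estimates are unchanged, so is the subsample of stage $h$. The old and new objectives then differ by a constant near $\tilde\beta_h$, where both residuals of observation $i$ are negative. By convexity, $\tilde\beta_h$ minimizes the new objective over the ball, and the two sets of minimizers agree near $\tilde\beta_h$. So $\tilde\beta_h$ is a local minimizer of the norm on the new convex set of minimizers, and hence the global one. This proves the claim.

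Fix a vector $\underline y_i$ that lies strictly below $q(x_i,b)$ whenever each $b_h$ is in its ball. Let $\tilde\beta^{(i)}$ be computed with $\underline y_i$ in place of $y_i$. Applying the claim in both directions gives
\begin{equation}\label{eq:loo}
\tilde d_{ji}=\prod_{h\le j}I(y_{hi}<x_i^\top\tilde\beta^{(i)}_h),\qquad\text{and}\qquad \tilde\beta_h=\tilde\beta_h^{(i)}\ \ (h\le j)\ \text{ if }\tilde d_{ji}=1 .
\end{equation}
Let $\Psi$ be a bounded function of $\tilde\beta_1,\dots,\tilde\beta_j$ and of the responses other than $y_i$. Let $E_i$ denote integration over $y_i$. By \eqref{eq:loo}, for every value of the other responses,
\begin{equation}\label{eq:int}
E_i[W_{ji}\Psi]=\Psi\big|_{y_i=\underline y_i}.
\end{equation}
In particular, $E[W_{ji}|\mathbf x]=1$.

Now expand $\prod_i\xi_i$ into multiples of terms $\prod_{i\in S}W_{j(i),i}\prod_{i\notin S}\phi_i(y_i)$. Integrate over the $y_i$, $i\in S$, in decreasing order of $j(i)$. At each step the remaining factors have the form required of $\Psi$. So \eqref{eq:int} removes one factor and freezes one response. What is left has expectation $\prod_{i\notin S}E[\phi_i(y_i)|\mathbf x]$. Summing the terms proves the lemma. \qed

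\subsection*{Two auxiliary lemmas}

Call $\xi_1,\dots,\xi_n$ \emph{admissible} if they have the form \eqref{eq:xi} and $E[\xi_i|\mathbf x]=0$.

\begin{lemma}\label{lem:conc}
Let the $\xi_i$ be admissible, with $|\xi_i|\le M$. Put $S=\sum\xi_i$ and $Q=\sum\xi_i^2$. For $p\ge2$ and $B,t>0$,
\[
\|S\|_p\le C\big(\sqrt{p\|Q\|_p}+pM\big),\qquad P\big(|S|>2\sqrt{Bt}+2Mt,\ Q\le B\big)\le2e^{-t}.
\]
\end{lemma}

\begin{proof}
Let $0<\theta\le1/(2M)$. Lemma \ref{lem:id} gives $E\prod_i(1\pm\theta\xi_i)=1$. Since $1+u\ge e^{u-u^2}$ for $|u|\le1/2$, it follows that $E\exp(\theta|S|-\theta^2Q)\le2$. Therefore $P(|S|>\theta Q+t/\theta)\le2e^{-t}$ for all $t>0$, and $\|S\|_p\le\theta\|Q\|_p+Cp/\theta$. Optimizing over $\theta$ gives both bounds.
\end{proof}

We also use the Chernoff bound for independent variables $0\le\Gamma_i\le M$:
\begin{equation}\label{eq:cher}
P\Big(\sum\Gamma_i>2\sum E\Gamma_i+Mt\Big)\le e^{-t}.
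\end{equation}

Let Assumption \ref{as:1} hold and take $r\le1/(2K^3)$. The vector $q(x,\tilde\beta)$ lies in the cube of half-width $Kr$ around $q(x)$. On this cube, (A2), (A3) and $F_j=1-\sum_{h\le j}G_h$ give
\begin{equation}\label{eq:cube}
F_j\ge\frac1{2K},\qquad G_j\le\frac{2K}m,\qquad\partial_jF_j\ge\frac1{2Km}.
\end{equation}
In particular, Lemma \ref{lem:id} applies. Define
\[
\bar e_{ji}=I\{y_{hi}\le q_h(x_i)+Kr\text{ for all }h<j,\ \ y_{ji}\ge q_j(x_i)-Kr\}.
\]
These variables are i.i.d.\ in $i$, with mean at most $2K/m$. Any observation removed at stage $j$ has $\bar e_{ji}=1$.

The estimator keeps the observations that lie exactly on a fitted plane, whereas $\tilde d_{ji}$ excludes them. Let $\iota_{hi}=\tilde d_{h-1,i}I(y_{hi}=x_i^\top\tilde\beta_h)$ indicate that $i$ is first interpolated at stage $h$. There may be $km$ such observations in all. The next lemma shows that few of them are removed at any given stage.

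\begin{lemma}\label{lem:ties}
Let $H_j=\sum_i\sum_{h<j}\iota_{hi}\bar e_{ji}$. Then $E\,2^{H_j}\le C$.
\end{lemma}

\begin{proof}
Fix $\mathbf x$ and all responses except $y_i$. Let $h<j$, and let $\Psi\ge0$ be a function of $\tilde\beta_1,\dots,\tilde\beta_h$ and the fixed responses. By \eqref{eq:loo}, the event $\tilde d_{h-1,i}=1$ is a fixed orthant in $(y_{1i},\dots,y_{h-1,i})$. On it, $\tilde\beta_1,\dots,\tilde\beta_h$ depend on $y_i$ only through $y_{hi}$. Hence $\iota_{hi}\Psi=\tilde d_{h-1,i}\,\phi(y_{hi})$, where $\phi\ge0$ vanishes outside $[q_h(x_i)-Kr,q_h(x_i)+Kr]$.

On this interval, the law of $y_{hi}$ restricted to $\{\bar e_{ji}=1\}$ has density at most $|\partial_hG_j|_*$. Restricted to $\{\tilde d_{h-1,i}=1\}$, it has density at least $1/(2Km)$, by \eqref{eq:cube}. Consequently,
\[
E_i[\iota_{hi}\bar e_{ji}\Psi]\le|\partial_hG_j|_*\int\phi\le\omega_h\,E_i[\iota_{hi}\Psi],\qquad \omega_h:=2Km|\partial_hG_j|_*,
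\]
and $\sum_h\omega_h\le2K^2$ by (A3).

Fix $j>h_1\ge\dots\ge h_p$, and consider the sum of $E\prod_{u=1}^p\iota_{h_ui_u}\bar e_{ji_u}$ over distinct $i_1,\dots,i_p$. Apply the last display to the first factor, with $\Psi$ the product of the others. Then sum over $i_1$, using $\sum_i\iota_{h_1i}\le k$. Repeating this bounds the sum by $\prod_uk\omega_{h_u}$. By symmetry, the bound holds for every ordering of the $h_u$.

Since $\sum_h\iota_{hi}\le1$, the variable $H_j$ is a sum of $n$ indicators. Its $p$th factorial moment is therefore at most $(2kK^2)^p$. Thus $E2^{H_j}=\sum_pE\binom{H_j}p\le e^{2kK^2}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

Put $\delta=\tilde\beta-\beta$. Write $F_{ji}$, $g_{ji}$, $\partial_hF_{ji}$ and $\partial_hg_{ji}$ for values at $(q(x_i)|x_i)$. Write $\tilde F_{ji}$ and $\tilde g_{ji}$ for values at $(q(x_i,\tilde\beta)|x_i)$. The constants $c$ and $C$ do not depend on $r$, which is fixed in Steps 3 and 4.

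\medskip\noindent\textbf{Step 1. Expansion of the optimality conditions}

There is a multiplier $\mu_j\ge0$, equal to zero unless $\|\delta_j\|=r$, such that $-\mu_j\delta_j$ is a subgradient of the $j$th objective at $\tilde\beta_j$. Hence $\|\sum_i\psi_{ji}(\tilde\beta)+\mu_j\delta_j\|\le kK$.

Let $t_{ji}=d_{ji}(\tilde\beta)-\tilde d_{ji}\in\{0,1\}$. Then $(1-\tau_j)\sum_it_{j-1,i}\le kK$. The difference $t_{ji}-t_{j-1,i}$ is nonzero only if $i$ is first interpolated at stage $j$, or was interpolated earlier and is removed at stage $j$. So $\sum_i|t_{ji}-t_{j-1,i}|\le k+H_j$, and
\begin{equation}\label{eq:foc}
\Big\|\sum_ix_i(\tilde d_{ji}-\tau_j\tilde d_{j-1,i})+\mu_j\delta_j\Big\|\le C(1+H_j).
\end{equation}

Let $D_{ji}=W_{ji}-W_{j-1,i}$ and $U_{ji}=D_{ji}F_{ji}+W_{j-1,i}g_{ji}$. Since $\tilde d_{ji}=W_{ji}\tilde F_{ji}$,
\begin{equation}\label{eq:dec}
\tilde d_{ji}-\tau_j\tilde d_{j-1,i}=U_{ji}+D_{ji}(\tilde F_{ji}-F_{ji})+W_{j-1,i}(\tilde g_{ji}-g_{ji}).
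\end{equation}
Put $\tilde e_{ji}=\tilde d_{j-1,i}-\tilde d_{ji}\le\bar e_{ji}$ and $T_j=N+\sum_i\bar e_{ji}$. By \eqref{eq:cube},
\begin{equation}\label{eq:D}
W_{ji}\le C,\qquad|g_{ji}|\le \frac Cm,\qquad|D_{ji}|\le C\Big(\tilde e_{ji}+\frac1m\Big),\qquad\sum_i(|D_{ji}|+D_{ji}^2)\le CT_j.
\end{equation}

Define the nonrandom weights
\[
w_{jh}=\sum_{f\in\{F_j,\,mg_j\}}\Big(|\partial_hf|_*+\sum_l|\partial_h\partial_lf|_*\Big).
\]
By (A2) and (A3), $\sum_hw_{jh}\le C$. The first-order Taylor remainders of $\tilde F_{ji}$ and $m\tilde g_{ji}$ are at most $C\sum_hw_{jh}\|\delta_h\|^2$. Set
\[
M_{jh}=\sum_ix_ix_i^\top\big(D_{ji}\,\partial_hF_{ji}+W_{j-1,i}\,\partial_hg_{ji}\big)-NJ_{jh}.
\]
Then \eqref{eq:foc}--\eqref{eq:D} give
\begin{gather}
N(J\delta)_j+\mu_j\delta_j=-\sum_ix_iU_{ji}+R_j,\label{eq:master}\\
\|R_j\|\le C(1+H_j)+\sum_h\|M_{jh}\|\,\|\delta_h\|+CT_j\sum_hw_{jh}\|\delta_h\|^2.\label{eq:R}
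\end{gather}

\medskip\noindent\textbf{Step 2. Moment bounds}

Let $2\le p\le N$. By \eqref{eq:cher}, $\|T_j\|_p\le CN$ and $P(T_j>6KN)\le e^{-N}$.

In $M_{jh}$, write $W_{j-1,i}=(W_{j-1,i}-1)+1$. Each entry then splits into an admissible sum and a centered i.i.d.\ sum. By \eqref{eq:D}, the admissible terms are bounded by $Cw_{jh}$, and their squares add up to at most $Cw_{jh}^2T_j$. The i.i.d.\ terms are bounded by $Cw_{jh}/m$. The same splitting applies to $\sum_ix_iU_{ji}$, because $E[x_ig_{ji}]=0$ by \eqref{eq:mom}. Lemma \ref{lem:conc} and Hoeffding's inequality yield
\begin{equation}\label{eq:M}
\|M_{jh}\|_p\le Cw_{jh}\sqrt{Np},\qquad\Big\|\sum_ix_iU_{ji}\Big\|_p\le C\sqrt{Np}.
\end{equation}
Lemma \ref{lem:ties} gives $\|H_j\|_p\le Cp$. Hence
\[
Z_j:=1+H_j+\Big\|\sum_ix_iU_{ji}\Big\|+\sum_h\|M_{jh}\|\qquad\text{satisfies}\qquad\|Z_j\|_p\le C\sqrt{Np}.
\]

\medskip\noindent\textbf{Step 3. The constraints do not bind}

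Let $\mathcal E$ be the event that $Z_j\le r^2N$ and $T_j\le6KN$ for all $j$. Markov's inequality, with $p$ a small multiple of $r^4N$, gives $P(\mathcal E^c)\le2m\exp(-cr^4N)$ for large $n$. This tends to zero because $\ell/N=\lambda_n\to0$.

On $\mathcal E$, the right side of \eqref{eq:master} has norm at most $CNr^2$ for every $j$. Suppose that $j$ is the first index with $\|\delta_j\|=r$. Then $\mu_h=0$ for $h<j$. Applying the $j$th block row of the lower triangular matrix $J^{-1}$ to \eqref{eq:master}, and using (A4), we obtain
\[
\|\delta_j+N^{-1}\mu_jJ_{jj}^{-1}\delta_j\|\le Cr^2.
\]
The left side is at least $r$, because $J_{jj}$ is positive definite. This is impossible if $r$ is a small enough constant. So, on $\mathcal E$, every $\tilde\beta_j$ is interior and every $\mu_j$ is zero. By convexity, an interior least-norm minimizer is also the unconstrained least-norm minimizer. Induction on $j$ gives $\tilde\beta=\hat\beta$ on $\mathcal E$.

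\medskip\noindent\textbf{Step 4. Rates of convergence}

Let $\Delta_p=\max_j\|\delta_jI(\mathcal E)\|_p$. By (A4), \eqref{eq:master}, \eqref{eq:R} and $\|\delta_h\|\le r$, we have $\Delta_p\le C\sqrt{p/N}+Cr\Delta_p$. Fix $r$ so small that also $Cr\le1/2$. Inserting the resulting bound and \eqref{eq:M} into \eqref{eq:R}, and using the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:rates}
\Delta_p\le C\sqrt{p/N},\qquad\max_j\|R_jI(\mathcal E)\|_p\le Cp,\qquad2\le p\le N/2 .
\end{equation}
The $L^p$ norm of a maximum of $m$ variables is at most $m^{1/p}$ times their largest $L^p$ norm. Taking $p=2+\log m$, we get
\begin{equation}\label{eq:max}
\max_j\|\delta_j\|=O_p(\sqrt{\ell/N}),\qquad\max_j\|R_j\|=O_p(\ell).
\end{equation}

\medskip\noindent\textbf{Step 5. Replacement by the true scores}

Let $U^0_{ji}=d_{ji}(\beta)-\tau_jd_{j-1,i}(\beta)$ and $S_j=\sum_ix_i(U_{ji}-U^0_{ji})$. On $\mathcal E$, equation \eqref{eq:master} reads
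\begin{equation}\label{eq:bah}
\hat\beta-\beta-L=N^{-1}J^{-1}(R-S).
\end{equation}
For nonrandom $\kappa\in\mathbb R^{km}$, write $\kappa^\top S=\sum_i\xi_i$, where $\xi_i=\sum_j\kappa_j^\top x_i(U_{ji}-U_{ji}^0)$. The $\xi_i$ are admissible, since $U_{ji}$ and $U^0_{ji}$ both have conditional mean $g_{ji}$.

Let $0<\epsilon\le r$. For a threshold vector $v$, put $e_{ji}(v)=I(y_{hi}<v_h\text{ for all }h<j,\ y_{ji}\ge v_j)$. Let $A_{ji}$ be the oscillation of $e_{ji}$ over the cube of half-width $K\epsilon$ around $q(x_i)$, and let $A_i=\max_jA_{ji}$. Since $e_{ji}$ is monotone in each coordinate, $A_{ji}$ is the difference of its values at two fixed corners. By (A3), $EA_{ji}\le C\epsilon/m$, and so $EA_i\le C\epsilon$.

The left side of \eqref{eq:dec} equals $(1-\tau_j)\tilde d_{j-1,i}-\tilde e_{ji}$. On the event $\max_h\|\delta_h\|\le\epsilon$, we therefore have, almost surely,
\[
|U_{ji}-U^0_{ji}|\le|\tilde e_{ji}-e_{ji}(q(x_i))|+C\epsilon\,\tilde e_{ji}+C(A_i+\epsilon)/m .
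\]
For each $i$, the first term is nonzero for at most two values of $j$, and the second for at most one. Apply the Cauchy--Schwarz inequality to each of the three sums over $j$. On the same event, this gives
\[
\xi_i^2\le\Gamma_i:=C\sum_j\|\kappa_j\|^2(A_{ji}+\epsilon^2\bar e_{ji})+C\|\kappa\|^2(A_i+\epsilon^2)/m .
\]
The $\Gamma_i$ are i.i.d., with $\Gamma_i\le C\|\kappa\|^2$ and $E\Gamma_i\le C\|\kappa\|^2\epsilon/m$. The choice $\epsilon=r$ shows that $|\xi_i|\le C\|\kappa\|$ almost surely. By \eqref{eq:cher} and Lemma \ref{lem:conc}, for all $t>0$,
\begin{equation}\label{eq:S}
P\Big(|\kappa^\top S|>C\|\kappa\|\big(\sqrt{N\epsilon t}+t\big),\ \max_h\|\delta_h\|\le\epsilon\Big)\le3e^{-t}.
\end{equation}

Let $\epsilon$ be a large multiple of $\sqrt{\ell/N}$. Apply \eqref{eq:S} to the $km$ coordinate vectors, with $t$ a large multiple of $\ell$. Together with \eqref{eq:max}, this gives $\max_j\|S_j\|=O_p(N^{1/4}\ell^{3/4})$. Part (i) now follows from \eqref{eq:max}, \eqref{eq:bah} and (A4). Taking instead $t$ to be a large constant gives, for every sequence of nonzero vectors $\kappa$,
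\begin{equation}\label{eq:S2}
\kappa^\top S=O_p\big(\|\kappa\|\sqrt N\lambda_n^{1/4}\big).
\end{equation}

\medskip\noindent\textbf{Step 6. Contrasts}

We first show that $\|J\|\le C$. The block row sums of $J$ are bounded because $\sum_hw_{jh}\le C$. For the column sums, note that $\partial_hG_j\ge0$ for $j>h$, and that
\[
\sum_{j>h}\partial_hG_j=\partial_hF_h-\partial_hF_m\le\partial_hF_h\le K/m.
\]
Hence $\sum_j|\partial_hg_j|\le(K+2)K/m$. The Schur test gives $\|J\|\le C$.

Next we show that $\kappa^\top\Sigma\kappa\ge c\|\kappa\|^2$. Put $u_j=\kappa_j^\top x_i$. If $j$ is the first outcome to exceed its true threshold, then $\kappa^\top\psi_i$ equals
\[
z_j=\sum_{h<j}(1-\tau_h)u_h-\tau_ju_j .
\]
This event has conditional probability $G_j(q(x_i)|x_i)\ge c/m$, as one sees by integrating the last bound in \eqref{eq:cube}. Moreover, $|u_j|\le K|z_j|+(K^2/m)\sum_{h<j}|u_h|$. The discrete Gronwall inequality gives $\sum|u_j|\le C\sum|z_j|\le C\sqrt m\|z\|$, and substituting back gives $\|u\|\le C\|z\|$. Thus $mE[(\kappa^\top\psi_i)^2|x_i]\ge c\|u\|^2$, and the claim follows from (A1).

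Now take $\kappa=J^{-\top}a$, so that $a^\top Va=\kappa^\top\Sigma\kappa\ge c\|\kappa\|^2$. By (A4) and $\|J\|\le C$,
\[
\sum_h\|\kappa_h\|\le K\sum_j\|a_j\|\le K\sqrt s\,\|a\|\le C\sqrt s\,\|\kappa\| .
\]
So \eqref{eq:rates} gives $\kappa^\top R=O_p(\sqrt s\|\kappa\|)$. Combining this with \eqref{eq:bah} and \eqref{eq:S2} proves the first assertion of (ii).

Finally, $|\kappa^\top\psi_i|\le C\|\kappa\|$, because $\sum_j(1-\tau_j)\le K$ and each observation is removed at most once. Hence $\sqrt N\,a^\top L/\sqrt{a^\top Va}$ is a sum of centered i.i.d.\ terms, with total variance one, each bounded by $C/\sqrt N\to0$. The Lindeberg theorem gives \eqref{eq:clt}. \qed

\subsection*{Proof of Corollary \ref{cor:prob}}

The derivatives of $F_j$ at $q(x)$ do not depend on $x$, so $J_{jh}=m(\partial_hg_j)\Omega$. Let $a_h=(\partial_hF_m)x$. By Taylor's theorem and \eqref{eq:rates},
\[
F_m(q(x,\hat\beta)|x)-\tau=a^\top(\hat\beta-\beta)+O_p(m/n).
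\]
The identity $\sum_jg_j/\pi_j=F_m/\tau-1$ shows that $J^{-\top}a$ has blocks $\tau\Omega^{-1}x/(m\pi_j)$. The scores telescope in the same way, which gives
\[
a^\top L=-\frac1n\sum_ix^\top\Omega^{-1}x_i\{d_{mi}(\beta)-\tau\}.
\]
The variance of this sum is $\tau(1-\tau)x^\top\Omega^{-1}x/n$. Here $\tau\ge1/K$ and $1-\tau=\sum_jG_j\ge c$. Theorem \ref{thm:main}(ii) with $s=m$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

Let $P_0$ make the outcomes independent and uniform on $[0,m]$. Then $\beta_j=b_0:=m-1/2$. All laws below have independent outcomes, so $J$ is diagonal. Their marginal densities near the thresholds are of exact order $1/m$, with derivatives $O(1/m)$. Since $G_j$ is a product of marginal probabilities, Assumption \ref{as:1} holds with an absolute constant.

(i) Let $\chi$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. For small $\epsilon>0$, obtain $P_l$ from $P_0$ by giving $Y_l$ the distribution function $\{v-\epsilon\chi(v-b_0)\}/m$ on $[0,m]$. This moves $\beta_l$ to $b_0+\epsilon$ and leaves the other coefficients unchanged.

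The Kullback--Leibler divergence of $P_l$ from $P_0$ is at most the chi-square divergence, which is $\epsilon^2\int(\chi')^2/m$. By Fano's inequality \citep[Chapter 2]{Ts09}, any rule for choosing among $P_1,\dots,P_m$ has maximal error probability at least
\[
1-\frac{Cn\epsilon^2/m+\log2}{\log m}.
\]
This is at least $1/4$ when $\epsilon$ is a small multiple of $\min\{1,\lambda_n^{1/2}\}$. An estimator whose maximal error is below $\epsilon/2$ identifies $l$, which proves (i).

(ii) Under $P_0$, put $Y_j^*=\exp(Y_j-b_0)$, and write $\delta_j=\hat\beta_j-b_0$. All outcomes are positive, so \eqref{eq:est} selects the smallest minimizer, which is an order statistic. Hence $\beta_j^*=1$ and $\hat\beta^*_j=e^{\delta_j}$. The two models share the same diagonal matrix $V$, with entries $\tau_j/(2\pi_{j-1})\in[1/4,1]$.

Let $Z$ and $Z^*$ be the statistics in \eqref{eq:clt} for the two models. Then $Z^*\ge Z$. By Theorem \ref{thm:main}(i), with probability tending to one, $\max_j|\delta_j|\le1$ and
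\[
Z^*-Z\ge\sqrt{N/s}\sum_{j\le s}(e^{\delta_j}-1-\delta_j)\ge\tfrac13\sqrt{N/s}\sum_{j\le s}\delta_j^2 .
\]
Theorem \ref{thm:main}(ii) applies to every sequence of single coordinates. So there is $c>0$ with $\max_jP(N\delta_j^2\le c)\le1/4$ for large $n$. By Markov's inequality, with probability at least $1/2$, at least half of the indices $j\le s$ have $N\delta_j^2>c$. Therefore
\[
P\big(Z^*-Z\ge(c/6)\sqrt{s/N}\big)\ge1/2-o(1).
\]

Suppose that both $Z$ and $Z^*$ converge to $\mathcal N(0,1)$, with distribution function $\Phi$. Then the nonnegative variable $\Phi(Z^*)-\Phi(Z)$ has mean tending to zero. By tightness, $Z^*-Z\to0$ in probability. This forces $s/N=sm/n\to0$, a contradiction. So \eqref{eq:clt} fails in at least one of the two models. \qed

\subsection*{Proof of Proposition \ref{prop:ex}}

Let $z$ and $J^\varepsilon$ be the threshold vector and the matrix $J$ for the outcome $\varepsilon$ with $X\equiv1$. Then $\beta_j=\gamma_j+\sigma_jz_j$, and $F_j(v|x)$ is the distribution function of $(\varepsilon_h)_{h\le j}$ at the points $(v_h-x^\top\gamma_h)/x^\top\sigma_h$. Also,
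\[
J_{jh}=J^\varepsilon_{jh}\,E[XX^\top/X^\top\sigma_h].
\]
It therefore suffices to treat $X\equiv1$ and $Y=\varepsilon$. Constants may now depend on $K_0$ and $\vartheta$. For large $m$, we have $\tau\ge c$ and $G_j(z)=\pi_{j-1}(1-\tau_j)\asymp1/m$. It remains to check the density bound in (A2), together with (A3) and (A4).

\medskip\noindent\textbf{Case (a).} Let $\Lambda$ be the logistic distribution function. Then
\[
G_j(v)=E\Big[\{1-\Lambda(v_j-\zeta_j)\}\prod_{h<j}\Lambda(v_h-\zeta_h)\Big].
\]
At $v=z$, the product over $h<j$ has mean at least $\tau$. Choose a constant $M$ with $P(|\zeta_j|>M)\le\tau/2$. Then
\[
(\tau/2)\{1-\Lambda(z_j+M)\}\le G_j(z)\le Ce^{-z_j},
\]
so $e^{-z_j}\asymp1/m$. In the same way, $\partial_jF_j(z)\ge(\tau/2)\Lambda'(z_j+M)\ge c/m$.

Each of $1-\Lambda(t)$, $\Lambda'(t)$ and $|\Lambda''(t)|$ is at most $e^{-t}$. By H\"older's inequality, a first or second derivative of $G_j$ is at most $Cm^{-d}$ on the cube. Here $d\le3$ counts the distinct indices among $j$ and the variables of differentiation. This gives (A3), and Lemma \ref{lem:stab} applies with $\eta_{jh}=0$.

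\medskip\noindent\textbf{Case (b).} Put $\theta_h=e^{-v_h}$, $\Theta_j=\sum_{h\le j}\theta_h$ and $\chi(t)=\exp(-t^\vartheta)$. Then
\[
G_j=-\theta_j\int_0^1\chi'(\Theta_{j-1}+t\theta_j)\,dt,\qquad|\chi^{(d)}(t)|\le Ct^{\vartheta-d}\quad(d=1,2,3).
\]
On the cube, each $\theta_h$ stays within a constant factor of its value at $z$. Differentiating under the integral bounds the sum in (A3) by
\[
C\theta_j\int_0^1(\Theta_{j-1}+t\theta_j)^{\vartheta-1}dt=\frac C\vartheta(\Theta_j^\vartheta-\Theta_{j-1}^\vartheta)=\frac C\vartheta\log\frac1{\tau_j}=O(1/m),
\]
where all terms are evaluated at $z$. Direct calculation gives
\[
J_{jh}=m\pi_j\vartheta\theta_h(\Theta_j^{\vartheta-1}-\Theta_{j-1}^{\vartheta-1})\le0\quad(h<j),\qquad\sum_hJ_{jh}=m\pi_j\vartheta\log\frac1{\tau_j}\ge c.
\]
Hence $m\,\partial_jF_j(z)=J_{jj}\ge c$. The matrix $J^{-1}$ has nonnegative entries, and its row sums are at most $1/c$.

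\medskip\noindent\textbf{Case (c).} Let $u=\sqrt{2\log m}$ and work in the units of $Z$. The cube then has half-width at most $1/u$, and each derivative is to be multiplied by $1/u$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail.

Call $h\ne l$ \emph{linked} if $|R_{hl}|>u^{-3}$. Since $\sum_lR_{hl}^2\le K_0^2$, each index has $O(u^6)$ links. Also, $|R_{hl}|\le1-1/K_0$. If $\bar\Phi(z_h)\asymp1/m$ and $|v_h-z_h|\le1/u$, then $v_h=u+o(1)$ and $\varphi(v_h)\asymp u/m$. For $|t|\le u+1$, it follows that
\begin{equation}\label{eq:gauss}
u^{-1}f_{Z_h|Z_l}(v_h|t)+P(Z_h>v_h|Z_l=t)\le\begin{cases}C/m&\text{if $h,l$ are not linked},\\ Cm^{-c}&\text{if they are linked}.\end{cases}
\end{equation}

We show by induction that $\bar\Phi(z_j)/(1-\tau_j)\in[1/2,2]$. Assume this for all $h<j$, and let $\Psi(t)=P(Z_h\le z_h\text{ for all }h<j\mid Z_j=t)$. By \eqref{eq:gauss},
\[
|\Psi'(t)|\le\sum_{h<j}|R_{hj}|f_{Z_h|Z_j}(z_h|t)=O(u^{-2}),\qquad|t|\le u+1 .
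\]
Moreover, $E\Psi(Z_j)=\pi_{j-1}$ and $\bar\Phi(u+1)=o(1/m)$. So $\Psi=\pi_{j-1}+o(1)$ on this interval, and
\[
\pi_{j-1}(1-\tau_j)=\int_{z_j}^\infty\Psi\varphi=\{\pi_{j-1}+o(1)\}\bar\Phi(z_j)+o(1/m),
\]
uniformly in $j$. This closes the induction. It also gives $u^{-1}\partial_jF_j(z)=u^{-1}\Psi(z_j)\varphi(z_j)\asymp1/m$.

We bound derivatives in distinct variables by dropping the constraints on the other outcomes. First, $u^{-1}|\partial_jG_j|\le C/m$. For $h<j$, \eqref{eq:gauss} shows that $u^{-1}|\partial_hG_j|$ and $u^{-2}|\partial_h\partial_jG_j|$ are $O(m^{-2})$ if $h,j$ are not linked, and $O(m^{-1-c})$ otherwise. These terms add up to $O(1/m)$.

For distinct $h,l<j$,
\[
u^{-2}|\partial_h\partial_lG_j|\le u^{-2}f_{Z_h,Z_l}(v_h,v_l)\cdot P(Z_j>v_j|Z_h=v_h,Z_l=v_l).
\]
The first factor is $O(m^{-2})$ if $h,l$ are not linked, and $O(m^{-1-c})$ otherwise. Its sum over all pairs is $O(1)$. There are three cases.
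\begin{itemize}
\item If $j$ is linked to neither index, the conditional mean of $Z_j$ is $O(u^{-2})$. The second factor is then $O(1/m)$.
\item If $j$ is linked to $h$, and $l$ is linked to neither, the conditional mean is $R_{jh}v_h+O(u^{-2})$. The second factor is then $O(m^{-c})$, and there are $O(mu^6)$ such pairs. The same holds with $h$ and $l$ exchanged.
\item Otherwise both indices are within two links of $j$. There are $O(u^{12})$ such pairs.
\end{itemize}
Each case contributes $O(1/m)$. The remaining derivatives are controlled by the identity
\[
\partial_h^2G_j=-v_h\,\partial_hG_j-\sum_{l\ne h}R_{hl}\,\partial_h\partial_lG_j,
\]
which holds for $F_j$ and $F_{j-1}$ by conditioning on $Z_h$. This proves (A3). Finally, Lemma \ref{lem:stab} applies with $\eta_{jh}=Cm^{-c}$ for linked pairs and $\eta_{jh}=0$ otherwise. \qed

\end{document}
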